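# Instability of optimal tolerances in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tolerance analysis reports intervals in which the coefficients of a model may vary simultaneously. Hladík's method, like other known methods, makes these intervals maximal by optimizing a criterion. We show that the reported intervals are then themselves unstable, whatever the criterion is. Call a rule *consistent* if its answer survives every tightening of the system that leaves the answer admissible. For normalized systems with $n\ge4$ tolerances and right-hand side errors $\varepsilon\le 1/n$, the smallest worst-case error of a maximal consistent rule has order exactly $\sqrt{n\varepsilon}$. Our main result concerns maximal consistent rules that depend continuously on the right-hand side. Each of them has Lipschitz constant at least $2^{\lfloor (n-1)/3\rfloor}$ already on zero-one systems with at most three ones per inequality, and its Hölder constant there is exponential for every fixed exponent above $\frac12$. The exponent $\frac12$, the number three and the exponential order of growth are best possible. Neither maximality nor consistency can be omitted.

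**Keywords:** *Linear programming, tolerance analysis, condition number, max-min fairness, independence of irrelevant alternatives.*

**Notation**

| | |
|---|---|
| $A_{i\bullet}$ | the $i$-th row of a matrix $A$ |
| $I$ | the identity matrix |
| $e$, $e_j$ | the all-ones vector and the $j$-th unit vector |
| $\operatorname{cone}(R)$ | the cone $\{R^Ty \mid y\ge0\}$ generated by the rows of $R$ |

## 1 Introduction

Tolerances are computed because the data of a model are inexact. They are computed from the same inexact data, so a decision maker should know whether a small error can change them substantially.

The symmetric tolerance of Wendell [12] and the individual tolerances of Wondolowski [14] are given by simple and stable formulae, but they can often be enlarged. Maximal tolerances are obtained by sequential enlargement or by maximizing the volume of the box [13]. Hladík [6] gave an algorithm whose tolerances are maximal and also as proportional to the given rates as possible. Each of these three methods selects the best box under some criterion. We ask how far their stability can be improved by a better choice of the criterion.

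We use only one consequence of optimizing a criterion, which we call consistency. It is Nash's independence of irrelevant alternatives [10]. Its relation to continuity and to revealed preferences has been studied in bargaining theory [5, 11]. Other related work deals with particular rules. Solutions of linear programs are Lipschitz in the right-hand side, with a constant depending on the matrix [9]. The stability of lexicographic maxima under inexact optimization is treated in [1], and Lipschitz approximation algorithms are designed in [7, 8].

It is classical that zero-one matrices can be extremely ill-conditioned [2]. This alone gives no lower bound for our question, since a rule need not select a point at which the rows of such a matrix are active. We are not aware of an earlier exponential bound that holds for all criteria at once.

Section 2 sets up the framework and shows that the best error of a maximal consistent rule on normalized systems has order $\sqrt{n\varepsilon}$ for $\varepsilon\le1/n$ (Theorem 1). That lower bound uses nearly parallel inequalities, so one might hope that sparse zero-one systems behave well. Section 3 contains the main result: on such systems, every maximal, consistent and continuous rule is exponentially ill-conditioned (Theorem 2). We also check there that consistency is a necessary assumption. Section 4 transfers the bounds to non-degenerate linear programs.

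## 2 General approach to the stability of tolerances

Consider a system $Dx\le d$, a point $x^*$ with $Dx^*<d$, and rates $x^\Delta\ge0$, as in [6]. The box with sides $[x_j^*-\delta_j^-x_j^\Delta,\ x_j^*+\delta_j^+x_j^\Delta]$ satisfies the system iff

$$\sum_{j;\ d_{ij}>0}d_{ij}x_j^\Delta\delta_j^+ +\sum_{j;\ d_{ij}<0}|d_{ij}|x_j^\Delta\delta_j^-\le d_i-D_{i\bullet}x^*\quad\text{for all } i.$$

We omit the tolerances that occur in no inequality and collect the others in a vector $\delta\in\mathbb R^n$. The admissible tolerances then form a set

$$T(A,b):=\{\delta\ge0\mid A\delta\le b\},$$

where $A\in\mathbb R^{m\times n}$ is non-negative with no zero column, and $b>0$.

### 2.1 Tolerance rules

A *rule* $F$ assigns a vector $F(A,b)\in T(A,b)$ to every such pair. We call the rule

- *maximal* if no component of $F(A,b)$ can be increased within $T(A,b)$, that is, every variable occurs in an active inequality;
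- *consistent* if $F(A,b)\in T(A',b')\subseteq T(A,b)$ implies $F(A',b')=F(A,b)$;
- *continuous* if $F(A,b)$ is continuous in $b$ for every fixed $A$.

A rule that selects the best admissible vector under a fixed ordering of $\mathbb R^n$ is consistent. The answer of a consistent rule depends only on the set $T(A,b)$.

Every pair $(A,b)$ occurs in tolerance analysis. Put

$$D:=\begin{pmatrix}A\\-I\end{pmatrix},\quad d:=\begin{pmatrix}b\\e\end{pmatrix},\quad x^*:=0,\quad x^\Delta:=e. \tag{1}$$

The admissible pairs $(\delta^+,\delta^-)$ form the set $T(A,b)\times[0,1]^n$. A method producing maximal boxes returns $\delta^-=e$, and its upper tolerances define a maximal rule, which inherits consistency and continuity from the method. Hence our lower bounds apply to tolerance problems with $n$ parameters.

To measure errors we have to fix the units. A system is *normalized* if the entries of $A$ lie in $[0,1]$, every column contains a one, and $b\in[1,6]^m$. Any system takes this form after a scaling of rows and columns. In a normalized system, the largest admissible value of each single tolerance lies between 1 and 6. Define

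$$\omega_F(\varepsilon):=\sup\ \|F(A,b)-F(A,b')\|_\infty,$$

where the supremum is over normalized systems $(A,b)$, $(A,b')$ with $n$ variables and $\|b-b'\|_\infty\le\varepsilon$. We write $\omega_F^{01}(\varepsilon)$ for the same supremum restricted to zero-one matrices with at most $2n$ rows and at most three ones in each row.

### 2.2 Known rules

Wendell's and Wondolowski's tolerances are minima of the ratios $b_i/(A_{i\bullet}e)$. Since $b'\le(1+\varepsilon)b$ and $b\le(1+\varepsilon)b'$, both satisfy $\omega_F(\varepsilon)\le6\varepsilon$. Neither rule is maximal. Wendell's rule is consistent, so maximality is needed in all the lower bounds below.

The *sequential rule* maximizes $\delta_1$, then $\delta_2$, and so on:

$$\delta_j=\min_{i;\ a_{ij}>0}\frac{b_i-\sum_{l<j}a_{il}\delta_l}{a_{ij}}. \tag{2}$$

The *product rule* maximizes $\prod_j\delta_j$; this is Nash's solution [10]. Both rules are maximal, consistent and continuous.

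Hladík's rule [6, Algorithm 1] works in rounds. Each inequality offers a common value to its unfixed variables, namely its remaining slack divided by the sum of their coefficients. Each unfixed variable takes the smallest offer, and the variables in active inequalities are fixed. The offers never decrease. Therefore the output has the following property:

(B) Every variable is a largest variable of some active inequality in which it occurs.

This is the bottleneck condition for max-min fairness [3, Section 6.5]. It implies that whenever an admissible $\delta'$ has $\delta_j'>\delta_j$, there is $l$ with $\delta_l'<\delta_l\le\delta_j$. At most one admissible vector has the latter property, as is seen by considering the smallest value among the components in which two such vectors differ. The property passes to subsets, so the rule is consistent. Condition (B) is preserved under limits, so the rule is also continuous.

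**Example 1.** Let $0<\varepsilon\le1$ and consider

$$\delta_1\le1,\quad \delta_2\le2,\quad \delta_1+\varepsilon\delta_2\le\beta.$$

For $\beta=1+\varepsilon$ and for $\beta=1+2\varepsilon$, Wendell's tolerance is 1. Any maximal rule whose box contains Wendell's box returns $(1,1)^T$ in the first case and $(1,2)^T$ in the second. Thus $\omega_F(\varepsilon)\ge1$ for every such rule, including Hladík's.

**Example 2.** Take $n=2k$ variables $\xi_j,\eta_j$ and numbers $1\le t_1<\dots<t_k\le2$. Consider $\xi_1\le t_1$, $\eta_1\le t_1$ and

$$\xi_j+\eta_j+\xi_{j+1}\le 2t_j+t_{j+1},\quad \xi_j+\eta_j+\eta_{j+1}\le 2t_j+t_{j+1},\quad j=1,\dots,k-1.$$

By (B), Hladík's rule returns $\xi_j=\eta_j=t_j$. Put $\varepsilon:=2^{-k-2}$. The sequences $t_j:=1+2^{j-k-1}$ and $t_j':=t_j+(-2)^{j-1}\varepsilon$ are both increasing. They give the same right-hand sides except in the first two inequalities, and $|t_k-t_k'|=\frac18$. Hence $\omega_F^{01}(2^{-k-2})\ge\frac18$.

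### 2.3 The best consistent rule

These examples exploit a particular criterion. We now allow any.

**Theorem 1.** *Let $n\ge4$ and $0<\varepsilon\le 1/n$. Every maximal consistent rule satisfies*

$$\omega_F(\varepsilon)\ge\tfrac16\sqrt{n\varepsilon},$$

*and systems with $n+2$ inequalities suffice for this. The product rule satisfies $\omega_F(\varepsilon)\le9\sqrt{n\varepsilon}$.*

*Proof.* All systems in the lower bound include the inequalities $\delta\le2e$. Let $z^0$ be the answer for $e^T\delta\le n$, and choose $j$ with $z_j^0\le1$. We rotate this inequality about the current answer until $\delta_j$ disappears from it.

Put $k:=\lfloor\sqrt{2/(n\varepsilon)}\rfloor\ge1$, $p^i:=e-\frac ik e_j$ and $\beta_0:=n$. For $i=1,\dots,k$, let $\beta_i:=(p^i)^Tz^{i-1}$ and let $z^i$ be the answer for $(p^i)^T\delta\le\beta_i$.

We have $\beta_i\le n<2(n-1)$, so some component of $z^i$ other than the $j$-th is below 2. By maximality, $(p^i)^Tz^i=\beta_i$. Inductively,

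$$\beta_i=\beta_{i-1}-z_j^{i-1}/k\ge n-2i/k>0,$$

so all these systems are well defined. Maximality also gives $z_j^k=2$. Hence there is $i$ with

$$\ell:=z_j^i-z_j^{i-1}\ge1/k.$$

For $0\le s\le\ell/k$ consider the system

$$(p^{i-1})^T\delta\le\beta_{i-1}+s,\quad (p^i)^T\delta\le\beta_i,\quad\delta\le2e. \tag{3}$$

For $s=0$ it tightens the system defining $z^{i-1}$ and admits $z^{i-1}$, so the answer is $z^{i-1}$. For $s=\ell/k$ it tightens the system defining $z^i$, and it admits $z^i$ because

$$(p^{i-1})^Tz^i=\beta_i+z_j^i/k=\beta_{i-1}+\ell/k.$$

So in this case the answer is $z^i$.

Multiplying the first two inequalities of (3) by $2/n$ makes the system normalized. Its right-hand side then moves by $\eta:=2\ell/(kn)\ge2/(k^2n)\ge\varepsilon$, while the answer moves by at least $\ell$. Divide this motion into at most $2\eta/\varepsilon$ steps of length at most $\varepsilon$. In one of them the answer moves by at least

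$$\frac{\ell\varepsilon}{2\eta}=\frac{kn\varepsilon}{4}\ge\frac{\sqrt{n\varepsilon}}{4\sqrt2}\ge\frac{\sqrt{n\varepsilon}}6.$$

The upper bound is the usual argument from optimality conditions. Let $\delta,\delta'$ be the answers of the product rule for $b,b'$. Then $\sum_j\xi_j/\delta_j\le n$ for every $\xi\in T(A,b)$, in particular for $\xi=\delta'/(1+\varepsilon)$. Adding the symmetric inequality, we get

$$\sum_{j=1}^n\frac{(\delta_j-\delta_j')^2}{\delta_j\delta_j'}=\sum_{j=1}^n\Big(\frac{\delta_j'}{\delta_j}+\frac{\delta_j}{\delta_j'}-2\Big)\le2n\varepsilon.$$

Since $\delta,\delta'\le6e$, we obtain $\|\delta-\delta'\|_\infty\le6\sqrt{2n\varepsilon}\le9\sqrt{n\varepsilon}$. $\square$

## 3 Systems with zero-one coefficients

We now force an unknown rule to select an ill-conditioned vertex of a sparse zero-one system. First we show that the rule behaves at each point as if it had a vector of prices there. Then we cover all increasing price vectors by the cones of $2^k$ matrices, each of which amplifies errors $2^k$ times. A volume argument finishes the proof.

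### 3.1 Supporting matrices

In Sections 3.1–3.3, $n\ge4$ and $F$ is a maximal, consistent and continuous rule. All matrices of inequalities are non-negative and have no zero row. Let $f(R,\beta)$ denote the answer of $F$ for the system

$$R\delta\le\beta,\quad\delta\le3e.$$

We say that $R$ *supports* a point $x\in(0,3]^n$ if $f(R,Rx)=x$.

**Lemma 1.**

1. *The identity matrix supports every point.*
2. *If $R$ supports $x$ and $\operatorname{cone}(R)\subseteq\operatorname{cone}(R')$, then $R'$ supports $x$.*
3. *The set of points supported by $R$ is closed in $(0,3]^n$.*
4. *If $z=f(R,\beta)>0$ and $R_{i\bullet}z<\beta_i$, then $R$ without its $i$-th row supports $z$.*

*Proof.* Part 1 follows from maximality and part 3 from continuity. In part 2, the system $R'\delta\le R'x$ implies $R\delta\le Rx$ and admits $x$, so consistency applies.

For part 4, let $J$ be the set of $t\ge0$ with $f(R,\beta+te_i)=z$. It is closed and contains 0. Let $t\in J$ and let $t'\ge0$ be close to $t$. Then $z':=f(R,\beta+t'e_i)$ is close to $z$, so it satisfies the original system $R\delta\le\beta$. Consistency gives $z'=z$. Thus $J$ is also open in $[0,\infty)$, and $J=[0,\infty)$.

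For large $t$ the $i$-th inequality follows from $\delta\le3e$, so deleting it keeps the answer $z$. By consistency, we may then lower the other right-hand sides to their values at $z$. $\square$

**Lemma 2.** *Let $B,B^1,\dots,B^r$ be non-singular $n\times n$ matrices with*

$$\operatorname{cone}(B)\subseteq\operatorname{cone}(B^1)\cup\dots\cup\operatorname{cone}(B^r).$$

*If $B$ supports $x$, then some $B^s$ supports $x$.*

*Proof.* We first describe a splitting step. Let $a^T$ be a combination of two rows of $B$ with positive coefficients. We claim that one of these two rows can be replaced by $a^T$ so that the new matrix still supports $x$.

For small $\eta\ge0$, let $z^\eta$ be the answer for

$$B\delta\le Bx,\quad a^T\delta\le a^Tx-\eta,\quad\delta\le3e.$$

Then $z^0=x$, and $z^\eta\to x$ as $\eta\to0$. For $\eta>0$ we have $a^Tz^\eta<a^Tx$, so one of the two rows is inactive at $z^\eta$. Along a sequence $\eta\to0$ it is always the same row. By Lemma 1(4), the matrix in which $a^T$ replaces this row supports these points $z^\eta$. By Lemma 1(3) it supports $x$, as claimed. The new matrix is non-singular, and its cone lies in $\operatorname{cone}(B)$.

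Now let $w\in\mathbb R^n$. If $Bw$ has both a positive and a negative entry, split the two corresponding rows, choosing $a$ with $a^Tw=0$. This reduces the number of non-zero entries of $Bw$. After finitely many steps we have $Bw\ge0$ or $Bw\le0$, and further splitting preserves this relation.

Do this for every column $w$ of every matrix $(B^s)^{-1}$. We obtain a non-singular matrix $B'$ that supports $x$ and satisfies $\operatorname{cone}(B')\subseteq\operatorname{cone}(B)$. The sum $p$ of its rows lies in some cone

$$\operatorname{cone}(B^s)=\{q\mid q^T(B^s)^{-1}\ge0\}.$$

Let $w$ be a column of $(B^s)^{-1}$. Since $B'w\ne0$, the relation $B'w\le0$ would give $p^Tw<0$. Hence $B'w\ge0$ for all these columns, which means that $\operatorname{cone}(B')\subseteq\operatorname{cone}(B^s)$. Lemma 1(2) completes the proof. $\square$

### 3.2 An ill-conditioned covering

Put $k:=\lfloor(n-1)/3\rfloor$.

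**Lemma 3.** *There are $2^k$ non-singular zero-one $n\times n$ matrices $B^\sigma$, with at most three ones in each row, having the following properties.*

1. *Every vector $p$ with $0\le p_1\le\dots\le p_n$ lies in some $\operatorname{cone}(B^\sigma)$.*
2. *For every $\sigma$ there is $w$ with $\|w\|_\infty=1$, $\|w\|_1<4$ and $\|B^\sigma w\|_\infty=2^{-k}$.*

*Proof.* Let $\sigma\in\{+,-\}^k$. For $s=1,\dots,k$, the matrix $B^\sigma$ has three rows whose non-zero entries lie in the columns $3s-2,\dots,3s+1$. In these columns they form the block $G^{\sigma_s}$, where

$$G^+:=\begin{pmatrix}1&1&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix},\qquad G^-:=\begin{pmatrix}1&1&0&1\\0&1&1&0\\0&0&1&1\end{pmatrix}.$$

Consecutive blocks share one column. The remaining rows are $e_j^T$, $j=3k+1,\dots,n$.

The kernel of $G^+$ is spanned by $(2,-1,-1,1)^T$, and that of $G^-$ by $(-2,1,-1,1)^T$. Therefore a vector $w$ annihilated by all the block rows is determined by $w_{3k+1},\dots,w_n$, and $B^\sigma$ is non-singular. Take such a vector with $w_{3k+1}=2^{-k}$ and $w_j=0$ for $j>3k+1$. Then

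$$|w_1|=1,\qquad |w_{3s-1}|=|w_{3s}|=|w_{3s+1}|=2^{-s},\quad s=1,\dots,k.$$

This proves part 2.

For part 1 we choose the signs and the non-negative multipliers of the rows block by block. Before block $s$, the components of $p$ with index below $3s-2$ are represented exactly, and a remainder $u\in[0,p_{3s-2}]$ is left in component $3s-2$. Initially $u=p_1$. Denote the next three components by $q_1\le q_2\le q_3$, and note that $u\le q_1$.

If $2u\ge q_1$, use $G^+$ with the multipliers $u$, $q_1-u$, $q_2-u$. The new remainder is

$$u'=(q_3-q_2)+(2u-q_1).$$

If $2u<q_1$, use $G^-$ with the multipliers $u$, $q_1-u$, $q_2-q_1+u$. The new remainder is

$$u'=(q_3-q_2)+(q_1-2u).$$

In both cases the multipliers are non-negative, the first three columns of the block receive exactly $u,q_1,q_2$, and $0\le u'\le q_3$. The unit rows represent the last remainder and the remaining components. $\square$

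### 3.3 The lower bound

We need an elementary volume estimate. Let $V$ be a measurable subset of an axis-parallel cube with side $\rho$, and let $w\ne0$. Suppose that $x,x+tw\in V$ always implies $|t|\le t_0$. Then

$$\operatorname{vol}V\le t_0\,\rho^{n-1}\|w\|_1. \tag{4}$$

Indeed, the projection of the cube onto $w^\perp$ has area $\rho^{n-1}\|w\|_1/\|w\|_2$, and every line parallel to $w$ meets $V$ in a set of length at most $t_0\|w\|_2$.

**Theorem 2.** *Let $n\ge4$, $k=\lfloor(n-1)/3\rfloor$ and $\frac12\le\alpha\le1$. Let $F$ be a maximal, consistent and continuous rule. If $\omega_F^{01}(\varepsilon)\le H\varepsilon^\alpha$ for all $\varepsilon\in(0,1]$, then*

$$H\ge(24n^2)^{\alpha-1}\,2^{\alpha(2\alpha-1)k}.$$

*In particular, the Lipschitz constant of $F$ on normalized zero-one systems with at most three ones per row is at least $2^k$.*

*Proof.* Considering $A=I$, we see that $H\ge1$. Put

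$$\tau:=\frac1{2n^2},\qquad \rho:=(6n^2H)^{-1/\alpha}\le\frac12.$$

For $j\ne l$, let $R^{jl}$ be the matrix with the rows $(e_j+e_l)^T$ and $e_i^T$, $i\ne j,l$.

*Step 1. There is an open cube $Q\subseteq[1,2]^n$ with side $\rho$ in which no point is supported by any $R^{jl}$.*

Define

$$V^{jl}:=\{x\in[1,2]^n\mid\|f(R^{jl},R^{jl}x)-x\|_\infty\le\tau\}.$$

The vector $R^{jl}x$ is constant along the direction $e_j-e_l$. Thus (4) applies with $t_0=2\tau$ and gives $\operatorname{vol}V^{jl}\le4\tau$. Since $4\tau\binom n2<1$, some point $x^0\in[1,2]^n$ lies in none of these sets.

Let $Q\subseteq[1,2]^n$ be an open axis-parallel cube with side $\rho$ and a vertex at $x^0$. If $R^{jl}$ supported a point $z\in Q$, then the assumption on $\omega_F^{01}$ would give

$$\|f(R^{jl},R^{jl}x^0)-x^0\|_\infty\le H(2\rho)^\alpha+\|z-x^0\|_\infty\le3H\rho^\alpha=\tau.$$

This contradicts the choice of $x^0$.

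*Step 2. One ordering of the variables serves the whole cube $Q$.*

For a permutation $\pi$, let $C^\pi$ be the matrix whose $i$-th row is the indicator vector of $\{\pi(i),\dots,\pi(n)\}$. Then

$$\operatorname{cone}(C^\pi)=\{p\mid0\le p_{\pi(1)}\le\dots\le p_{\pi(n)}\}.$$

These cones cover $\operatorname{cone}(I)$. By Lemma 1(1) and Lemma 2, some $C^\pi$ supports a point of $Q$. We show that it supports all of $Q$. The set of supported points is closed in $Q$, and $Q$ is connected, so it suffices to prove that this set is open.

Let $C^\pi$ support $x\in Q$, and let $x'$ be close to $x$. By continuity, $z:=f(C^\pi,C^\pi x')$ lies in $Q$. Suppose that the $i$-th row is inactive at $z$. By Lemma 1(4), the other rows support $z$. There are two cases.

- If $i=1$, then the variable $\pi(1)$ occurs in none of the other rows. Maximality gives $z_{\pi(1)}=3$, which is impossible in $Q$.
- If $i>1$, then each of the other rows has equal entries in the columns $j:=\pi(i-1)$ and $l:=\pi(i)$. These rows lie in $\operatorname{cone}(R^{jl})$, so $R^{jl}$ supports $z$ by Lemma 1(2). This contradicts Step 1.

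Hence all rows are active, and $z=x'$. So $C^\pi$ supports $x'$.

*Step 3. One ill-conditioned matrix supports two distant points.*

Renumber the variables so that $\pi$ is the identity. By Lemma 3(1) and Lemma 2, every point of $Q$ is supported by some $B^\sigma$. Thus one of these matrices, say $B$, supports a measurable subset of $Q$ of volume at least $2^{-k}\rho^n$.

Let $w$ be the vector of Lemma 3(2) for $B$. Since $\|w\|_1<4$, estimate (4) shows that $B$ supports two points $x,\ x+tw\in Q$ with

$$2^{-k}\rho/4<t\le\rho.$$

The right-hand sides $Bx$ and $B(x+tw)$ lie in $[1,6]^n$ and differ by $2^{-k}t$ in the maximum norm. The corresponding answers differ by $t$. Therefore $t\le H(2^{-k}t)^\alpha$, and

$$H\ge t^{1-\alpha}2^{\alpha k}\ge(\rho/4)^{1-\alpha}2^{(2\alpha-1)k}.$$

Raising this to the power $\alpha$ and substituting $\rho^\alpha=1/(6n^2H)$, we get

$$H^\alpha\ge(24n^2H)^{\alpha-1}2^{\alpha(2\alpha-1)k},$$

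which is the assertion. $\square$

**Remark 1.** Theorem 2 is sharp in three respects.

- The threshold $\alpha=\frac12$ is exact. The upper estimate in the proof of Theorem 1 holds for all $\varepsilon$, so the product rule has $H\le9\sqrt n$ at this exponent.
- The growth is no faster than exponential. On zero-one systems with at most three ones per row, formula (2) shows by induction that $\delta_j$ has Lipschitz constant at most $2^j-1$.
- Three ones per row are needed. With at most two, the same induction gives the constant $j$.

Thus the best Lipschitz constant of a maximal, consistent and continuous rule on the systems of Theorem 2 lies between $2^{\lfloor(n-1)/3\rfloor}$ and $2^n$. We do not determine the exact base.

**Remark 2.** The Hölder estimate is assumed only for sparse zero-one systems. Consistency and continuity, without any rate, are also used for the auxiliary systems in Lemma 2 and Step 2. No symmetry, convexity or smoothness of a criterion is assumed, and the rule need not come from a criterion at all.

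### 3.4 Rules without consistency

It remains to check that maximality alone does not cause the exponential growth. For this purpose we use proximal steps with a decreasing exponential penalty. This is a known kind of scheme [4]; we choose summable step lengths, so that the limit is maximal but need not optimize the underlying objective.

For a normalized system put

$$W:=18n,\quad L:=1+\ln m,\quad \lambda_h:=8W2^{-h},\quad\mu_h:=\frac{2^{-h}}{2L}.$$

Starting from $z^0:=0$, let $z^h$, $h=1,2,\dots$, minimize

$$\frac{\|z-z^{h-1}\|_2^2}{2\lambda_h}-e^Tz+W\mu_h\sum_{i=1}^m\exp\frac{A_{i\bullet}z-b_i}{\mu_h}\quad\text{subject to } z\ge0. \tag{5}$$

**Proposition 1.** *For a normalized system, the points $z^h$ converge to a maximal vector $F(A,b)\in T(A,b)$. If $(A,b')$ is also normalized and $\|b-b'\|_\infty\le\varepsilon\le1$, then*

$$\|F(A,b)-F(A,b')\|_2\le18n\varepsilon\Big(8+\sqrt{8L\lceil\log_2(1/\varepsilon)\rceil}\Big).$$

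*Proof.* Put $y_i^h:=\exp((A_{i\bullet}z^h-b_i)/\mu_h)$ and $v^h:=(z^h-z^{h-1})/\lambda_h$. The optimality conditions of (5) read

$$v^h=e-WA^Ty^h+u^h,\quad u^h\ge0,\quad(u^h)^Tz^h=0. \tag{6}$$

First we show that $v^h\ge-\frac12e$ implies $Y:=e^Ty^h\le1$. Suppose that $Y>1$. Then $M:=\max_i(A_{i\bullet}z^h-b_i)\ge-\mu_h\ln m\ge-\frac14$. Also $z^h\le(6+M)e$, so (6) gives

$$W(y^h)^TAz^h=(e-v^h)^Tz^h\le\tfrac32n(6+M).$$

On the other hand, convexity of $t\ln t$ and $\mu_h\ln Y\ge M$ give

$$(y^h)^TAz^h=b^Ty^h+\mu_h\sum_iy_i^h\ln y_i^h\ge Y\Big(1+\mu_h\ln\frac Ym\Big)\ge Y\Big(\frac34+M\Big)\ge\frac{Y(6+M)}{12}.$$

Together these yield $Y\le1$, a contradiction.

Next we prove by induction that

$$e^Ty^h\le1,\qquad\|v^h\|_2\le\tfrac12. \tag{7}$$

The first inequality implies $z^h\in T(A,b)$. For $h=1$ we have $v^1\ge0$, so $e^Ty^1\le1$ and $\|v^1\|_2\le6\sqrt n/\lambda_1\le\frac1{12}$.

Let $2\le g\le h$. We use (6), the inequality $(z^g-z^{g-1})^T(u^g-u^{g-1})\le0$, and $\mu_{g-1}=2\mu_g$ to get

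$$\|v^g\|_2^2-\|v^{g-1}\|_2^2\le2(v^g)^T(v^g-v^{g-1})\le\frac1{8L}\sum_i(2\ln y_i^{g-1}-\ln y_i^g)(y_i^g-y_i^{g-1}).$$

Let $\varphi(t):=t\ln t-t$. For $0<s\le1$ and $t>0$, convexity of $\varphi$ gives

$$(2\ln s-\ln t)(t-s)\le(t-s)\ln s\le(\min(t,1)-s)\ln s\le\varphi(\min(t,1))-\varphi(s).$$

By the induction hypothesis the resulting sum over $g$ telescopes. Since $\varphi\le0$ on $(0,1]$ and $-\sum_i\varphi(y_i^1)\le L$, we obtain $\|v^h\|_2^2\le\frac1{144}+\frac18<\frac14$. Together with the first part of the proof, this establishes (7).

Consequently $z^h$ converges to some $\delta\in T(A,b)$, and $\|\delta-z^h\|_2\le4W2^{-h}$. By (6) and (7), $WA^Ty^h\ge\frac12e$. Moreover $y_i^h\to0$ for every row that is inactive at $\delta$. Hence every variable occurs in an active row, and $\delta$ is maximal.

Finally, mark by primes the quantities belonging to $b'$, and put $\Delta^h:=z^h-z'^h$. We omit the index $h$ at $y,y'$. From (6) and $(\ln s-\ln t)(s-t)\ge2(s-t)^2/(s+t)$ we get

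$$\begin{aligned}
\|\Delta^h\|_2^2-\|\Delta^{h-1}\|_2^2&\le-2\lambda_hW(A\Delta^h)^T(y-y')\\
&\le2\lambda_hW\sum_i\Big(\varepsilon|y_i-y_i'|-\frac{2\mu_h(y_i-y_i')^2}{y_i+y_i'}\Big)\\
&\le2\lambda_hW\sum_i\frac{\varepsilon^2(y_i+y_i')}{8\mu_h}\le8W^2L\varepsilon^2.
\end{aligned}$$

Thus the two limits differ by at most $W\varepsilon\sqrt{8Lh}+8W2^{-h}$ for every $h\ge0$. Take $h:=\lceil\log_2(1/\varepsilon)\rceil$. $\square$

To extend this rule to all systems, scale each inequality so that $b_i$ moves to the nearest point of $[1,6]$, and then change the units of the variables so that each column has largest entry one. The iterates depend continuously on the scaled data and converge uniformly, so the extended rule is maximal and continuous. For each fixed $\alpha<1$ it satisfies the Hölder estimate of Theorem 2 with $H=O(n\sqrt{\log n})$. Therefore consistency cannot be omitted from that theorem.

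## 4 Linear programming issues

The instability does not require a degenerate problem or an ill-conditioned optimal basis. Let $D$ and $d$ be as in (1).

### 4.1 Objective function coefficients

Consider the linear program

$$\min\ \gamma^Tu+d^Ts\ \text{ subject to }\ u+D^Ts=e,\ u,s\ge0, \tag{8}$$

with the nominal value $\gamma=0$. Its unique optimal solution is $u=e$, $s=0$. This solution is primal and dual non-degenerate, and its basis matrix is the identity.

We ask for tolerances of $\gamma$ with unit rates. The reduced costs are $d-D\gamma$. Hence the optimal basis and support set invariancy regions both equal $\{\gamma\mid D\gamma\le d\}$, which is also the closure of the optimal partition invariancy region. Theorem 2 gives the following.

**Corollary 1.** *Let $n\ge4$, and let the tolerances be computed from the region $D\gamma\le d$ by a maximal, consistent and continuous rule. Consider the programs (8) whose constraint matrix has entries $0,\pm1$ and at most three non-zeros per column, and whose costs $d_i$ lie in $[1,6]$. On this class, the Lipschitz constant of the tolerances of $\gamma$ as a function of $d$, in the maximum norm, is at least $2^{\lfloor(n-1)/3\rfloor}$.*

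### 4.2 Right-hand side coefficients

Consider the constraints

$$u=\beta,\quad Au+s=Ae+b,\quad u,s\ge0,$$

with any objective function and the nominal value $\beta=e$. All variables are basic. The basis remains optimal iff $D(\beta-e)\le d$. Thus the lower bounds of Theorems 1 and 2, under their respective assumptions on the rule, also hold for the tolerances of $\beta$ as functions of the remaining right-hand sides.
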